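# Resolving Sparse Transitive Networks by Local Spectral Embedding: Sharp Rates in Neighbourhood Size, Dimension and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** On sparse, transitive networks, Adjacency Spectral Embedding (ASE) keeps improving as its dimension grows, whereas a small neighbourhood can be embedded well in low dimension. We determine the law behind both observations for spatial latent position graphs of latent dimension $d\le3$ and mean degree $\Delta$. When a neighbourhood of $m$ nodes is embedded into $r\lesssim m/\Delta$ dimensions, the worst-case mean squared error of linearly predicting a Lipschitz node attribute is of order
$$r^{-2/d}+\min\{1,(r_*/r)^{(4-d)/d}\},\qquad r_*=m/\Delta^{4/(4-d)}.$$
The upper and lower bounds match up to constants, and the degree may stay bounded as the graph grows. When $r\ll r_*$, the whole embedding collapses onto a vanishing fraction of the nodes. We also show that Local ASE (LASE) with Gaussian weights converges to a limit that gives undistorted latent coordinates in $d+1$ dimensions, and we find the sharp condition on the bandwidth for this convergence.

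**Keywords:** spectral embedding, sparse networks, latent position model, embedding dimension, eigenvector localisation

## 1 Introduction

Spectral embedding (Sussman et al., 2012) represents the nodes of a graph using the leading eigenvectors of its adjacency matrix. The representation is then passed to regression, clustering or visualisation. Most of the supporting theory treats the adjacency matrix as a low-rank signal with small noise.

Many networks are instead sparse and rich in triangles, and a low-rank model cannot have both properties (Seshadhri et al., 2020). On such networks, performance improves with the embedding dimension far beyond the dimension of any plausible latent space (Sansford et al., 2023). Sansford, Whiteley and Rubin-Delanchy (2026) responded with LASE, which weights the nodes so as to focus on a region. On a road network, they found that geographic coordinates are predicted well by a local embedding and poorly by a global one, and that the fit deteriorates as the region grows. Their theory bounds the statistical error using a population eigengap, which in a sparse graph is too small for the bound to be informative.

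How large a region can an $r$-dimensional embedding resolve? For spatial graphs we show that each dimension resolves about $\Delta^{4/(4-d)}$ nodes, which is $\Delta^2$ in the plane. The limit is set by random fluctuations in the density of nodes, which trap eigenvectors in small regions. This error is invisible in the population operator, and it *decreases* as dimensions are added. A low-dimensional adjacency embedding of a large sparse graph therefore has to be local.

**Outline and contributions.** Section 2 discusses related work, and Section 3 sets out the model. Section 4 contains the results. Theorem 1 gives the error up to constants, jointly in neighbourhood size, dimension and degree. Theorem 2 describes the collapse below the critical dimension. Theorem 3 shows that Gaussian weights produce coordinate charts. Section 5 concludes, and the proofs are in the appendices.

**Notation.** Constants $c,C>0$ depend only on the latent dimension and the kernel unless stated otherwise, and may change between lines. We write $x\asymp y$ when $cy\le x\le Cy$. Nodes are identified with their positions, and functions with their vectors of values at the nodes. For a region $U$, $\#U$ is its number of nodes and $\|v\|_U^2=\sum_{i\in U}v_i^2$. Products and ratios of vectors are entrywise. Cubes are axis-parallel, and $kB$ is the concentric dilate of a cube $B$.

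## 2 Related Work

**Theory of adjacency spectral embedding.** The bounds of Tang et al. (2013) for ASE and Sansford et al. (2026) for LASE are upper bounds in terms of eigengaps. Seshadhri et al. (2020) bound from below the rank needed to reproduce triangles. Our question is the dimension needed to represent smooth functions of position, and we obtain both bounds.

**Spectra of geometric graphs.** Eigenvectors of graph *Laplacians* have continuum limits under weak conditions on the degree (García Trillos and Slepčev, 2018; Armstrong and Venkatraman, 2023). A Laplacian annihilates constants, so degree fluctuations do not act on it as a potential. Schaefer and Drossel (2026) study numerically how differently adjacency and Laplacian eigenvectors localise. For band graphs on a cycle, where only the edges are random, arXiv:2612.22704 proves a localisation transition for the leading eigenvectors. Theorems 1 and 2 concern a number of eigenvectors that can be proportional to the size of the graph.

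**Random Schrödinger operators.** The length $\Delta^{1/(4-d)}$ that appears below is the one suggested by dimensional analysis for a white-noise potential (cf. Halperin and Lax, 1966). For $d=2,3$, the corresponding continuum operator requires renormalisation (Allez and Chouk, 2015; Labbé, 2019). Our proofs do not use this operator.

**Techniques.** Dividing by a positive solution is a classical device, related to the exponential transform of Hairer and Labbé (2015). Bounding variances through Green's functions follows Gloria and Otto (2011), and regularity by compactness follows Avellaneda and Lin (1987). Our lower bound uses a coupling in the spirit of Chatterjee (2019). The IMS localisation formula and harmonic approximation are as in Simon (1983). Ratios of eigenvectors were used for community detection by Jin (2015).

## 3 Spectral embedding under a sparse latent position model

We take the range of connections as the unit of length.

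**A1.** The latent dimension is $d\in\{1,2,3\}$. The function $\kappa:\mathbb R^d\to[0,1]$ is radial, non-increasing in $\|x\|$, zero for $\|x\|\ge1$, and has positive integral.

**Definition 1 (Sparse latent position model).** The positions $Z_i$ form a Poisson process of intensity $\nu$ on a cube $\mathcal Z\subset\mathbb R^d$. Given the positions, $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}\{\kappa(Z_i-Z_j)\}$ independently for $i<j$, and $A_{ii}=0$.

The expected number of nodes is $n=\nu|\mathcal Z|$, and the mean degree away from the boundary is $\Delta=\nu\int\kappa$. The clustering coefficient stays of order one however large $n$ is. The kernel need not be continuous or positive semi-definite.

**Algorithm 1 (LASE; Sansford et al., 2026).** The inputs are $A$, weights $w_i\ge0$ and a dimension $r$.

1. Discard nodes of weight zero and set $W=\mathrm{diag}(w_i)$.
2. Compute the $r$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $W^{1/2}AW^{1/2}$, with orthonormal eigenvectors $U_w=[u_1|\cdots|u_r]$.
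3. Return the rows $\hat X_i^\top$ of $\hat X=W^{-1/2}U_w\,\mathrm{diag}(\max\{\lambda_k,0\})^{1/2}$.

As in that paper, the weights are values of a function at the latent positions. We begin with hard weights.

**A2.** $w_i=1\{Z_i\in\Omega\}$, where $\Omega\subseteq\mathcal Z$ is a cube of side $\ell$. We write $m=\nu\ell^d$.

The choice $\Omega=\mathcal Z$ gives global ASE. Let $\mathcal G$ be the set of $(1/\ell)$-Lipschitz functions on $\Omega$ that vanish on its boundary. We assess the embedding by linear regression:
$$\mathrm{Err}(r)=\mathbb E\,\sup_{g\in\mathcal G}\ \min_{\beta\in\mathbb R^r}\ \frac1m\sum_{i\in\Omega}\big(g(Z_i)-\langle\beta,\hat X_i\rangle\big)^2 .$$

## 4 The resolution of local spectral embedding

### 4.1 Bounding the error from above and below

Define the critical dimension $r_*=m/\Delta^{4/(4-d)}$.

**Theorem 1.** *Assume A1 and A2. There are constants $\Delta_0$ and $c_0>0$ such that, for all $\Delta\ge\Delta_0$ and $1\le r\le c_0m/\Delta$,*
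$$\mathrm{Err}(r)\asymp r^{-2/d}+\min\Big\{1,\Big(\frac{r_*}{r}\Big)^{(4-d)/d}\Big\}.$$

There is no eigengap condition, and no upper limit on $m$ in terms of $\Delta$. In this range, the error vanishes if and only if $r\to\infty$ and $r/r_*\to\infty$.

The first term is truncation error, which the proof shows is incurred by every $r$-dimensional embedding. The second is statistical error. In terms of the resolved length $s=\ell r^{-1/d}$, it is of order $\min\{1,s^{4-d}/\Delta\}$. Comparing noise of size $\sqrt\Delta$ with an eigenvalue drop of $\Delta/s^2$, as in a Davis–Kahan argument, would suggest the much larger $s^4/\Delta$.

### 4.2 Collapse below the critical dimension

**Theorem 2.** *Assume A1 and A2. For each $\varepsilon>0$ there are $\Delta_\varepsilon$ and $c_\varepsilon>0$ with the following property. If $\Delta\ge\Delta_\varepsilon$ and $1\le r\le c_\varepsilon r_*$, then with probability at least $1-\varepsilon$ there is a set $S$ of at most $\varepsilon m$ nodes such that*
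$$\|\hat X\beta\|_{\Omega\setminus S}\le\varepsilon\|\hat X\beta\|\qquad\text{for all }\beta\in\mathbb R^r.$$

On this event, the fitted values for any attribute bounded by one have norm at most $\sqrt{\varepsilon m}+\varepsilon\sqrt{\#\Omega}$. The regression then does essentially no better than predicting zero.

### 4.3 Coordinate charts from Gaussian weights

With smooth weights, position can be read from $d+1$ dimensions by taking ratios. Let $\sigma=\int x_1^2\kappa\big/(2\int\kappa)$.

**A3.** $w_i=\exp(-\tau\|Z_i-z^\star\|^2)$ and $\ell=(\sigma/\tau)^{1/4}$. Along a sequence of models, $\ell\to\infty$, $\mathrm{dist}(z^\star,\mathcal Z^c)/\ell\to\infty$ and $\Delta/\log n\to\infty$.

Let $Y_i=(Z_i-z^\star)/\ell$ and $\varphi_0(y)=\pi^{-d/4}e^{-\|y\|^2/2}$. Let $\Phi$ be the matrix with rows $(\nu\ell^d)^{-1/2}\varphi_0(Y_i)\,(1,\sqrt2\,Y_i^\top)$.

**Theorem 3.** *Assume A1 and A3, and take $r=d+1$. Then*
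$$\min_{\pm,\ O\in O(d)}\big\|U_w\,\mathrm{diag}(\pm1,O)-\Phi\big\|_F\to0\quad\text{in probability}$$
*if and only if $\tau\Delta^{4/(4-d)}\to\infty$. In that case $\ell^2(\lambda_1-\lambda_k)/(\sigma\Delta)$ tends in probability to $2$ for $2\le k\le d+1$, and to $4$ for $k=d+2$.*

In the convergent case, for each fixed $R$, all but a vanishing fraction of the nodes with $\|Y_i\|\le R$ satisfy
$$\frac{(\hat X_{i,2},\dots,\hat X_{i,d+1})^\top}{\sqrt2\,\hat X_{i,1}}=OY_i+o_P(1)$$
for a single orthogonal matrix $O$. The latent positions are thus recovered up to a similarity, without knowledge of $\kappa$.

### 4.4 The source of the statistical error

For a length $t$, put
$$n_t=\nu t^d,\qquad \gamma_t=(t^{4-d}/\Delta)^{1/2}\asymp t^2/\sqrt{n_t}.$$
The density of nodes in a cube of side $t$ has relative fluctuation $n_t^{-1/2}$. Confining a vector to that cube lowers its Rayleigh quotient by a relative amount $t^{-2}$. Their ratio is of order $\gamma_t$. The next two results show that local eigenvectors differ from a constant by exactly this order.

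**Proposition 1.** *Consider the model on a torus of side $s\ge10$. For $\eta>0$ and $p\ge2$, there is an event $F$ with $\mathbb P(F^c)\le C_{\eta,p}\gamma_s^p$ on which the graph is connected and $\eta$-regular (Appendix A), and its leading eigenvector $h$, scaled to have mean one, satisfies $\|h-1\|_\infty\le\eta$. Moreover, $\mathbb E[\|h-1\|^2;F]\le C_{\eta,p}\gamma_s^2n_s$.*

For a vector $f$ and a real number $a$, define at scale $t$
$$H_a=\frac{t^2}{\Delta}(a-A),\qquad \mathrm{def}_U(f,a)=\|f-1\|_U+\|H_af\|_U .$$

**Proposition 2.** *Consider the model on $\mathbb R^d$. There is $c_1>0$ such that, if $B$ is a cube of side $t\ge100$ and $\gamma_t\le c_1$, then with probability at least $1/4$,*
$$\mathrm{def}_{9B}(f,a)\ge c_1t^2\qquad\text{for all } f\text{ and }a.$$

### 4.5 Planar example and weight selection

For $d=2$, Theorem 1 reads
$$\mathrm{Err}(r)\asymp\min\Big\{1,\ \frac{1+m/\Delta^2}{r}\Big\}.$$
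A neighbourhood can grow to about $\Delta^2$ nodes without changing the order of the error. Beyond that size, the dimension must grow in proportion to the number of nodes. For Gaussian weights, Theorem 3 gives the range $\Delta^{-2}\ll\tau\ll1$. The resulting chart has radius of order $\tau^{-1/4}$, far smaller than the bandwidth $\tau^{-1/2}$ of the weights.

## 5 Discussion

We have shown that the statistical error of adjacency embedding in a sparse spatial graph is governed by the number of nodes per dimension. Shrinking the neighbourhood and raising the dimension both reduce this number, which explains why both help.

**Future work.**

- **Inhomogeneous models.** Proposition 1 uses translation invariance. Varying densities and curved latent spaces are not covered.
- **Small degrees.** Our constants come partly from compactness and are not explicit. The theorems therefore make no quantitative claim about degrees as small as those of road networks.
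- **Higher latent dimension.** The exponent $4-d$ indicates different behaviour for $d\ge4$.

## Appendix A. Background about regular graphs

Except when working on a torus, we generate the graph on all of $\mathbb R^d$, regard the observed graph as an induced subgraph, and extend vectors by zero. Write $D_i$ for the degrees, $\lambda(U)$ for the top adjacency eigenvalue of the subgraph on $U$, and $U^+$ for the 3-neighbourhood of $U$. For $h>0$, set
$$(L_hv)_i=\sum_jA_{ij}h_ih_j(v_i-v_j),\qquad \mathcal E^h(v,v')=\tfrac12\sum_{i,j}A_{ij}h_ih_j(v_i-v_j)(v'_i-v'_j).$$
We write $\mathcal E^h(v)=\mathcal E^h(v,v)$, omit $h$ when $h=1$, and use a subscript $U$ to restrict the sum to $i,j\in U$. For any symmetric matrix $M$, expanding the square gives the IMS formula
$$\langle\chi v,M\chi v\rangle=\langle\chi^2v,Mv\rangle-\tfrac12\sum_{i,j}M_{ij}v_iv_j(\chi_i-\chi_j)^2.\tag{1}$$

The graph is **$\delta$-regular** on $U$ if, for all nodes $i\ne j$ in $U$ and all cubes $Q$ of side at most 2 meeting $U$, the counts
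$$\#Q,\qquad\sum_{k\in Q}A_{ik},\qquad(A^2)_{ij}$$
are within $\delta\nu$ of $\nu|Q|$, $\nu\int_Q\kappa(Z_i-z)\,dz$ and $\nu(\kappa*\kappa)(Z_i-Z_j)$ respectively. For small $\delta$ this forces $D_i=\Delta(1+O(\delta))$ and $\nu\ge1/\delta$.

Given $Z_i$ and $Z_j$, each count is Poisson with the stated mean. Sandwich $Q$ between boxes with corners on a fine grid, and apply Chernoff's bound and the Mecke formula. For a cube or torus of side $s\ge1$ this gives
$$\mathbb P(\text{not }\delta\text{-regular})\le C_\delta n_s^2e^{-c_\delta\nu}.\tag{2}$$
If $\gamma_s\le1$ then $s\le\Delta$, so (2) is smaller than any power of $1/\nu$.

A **cell** is a cube of a tiling whose side lies in $[a_0/2,a_0]$, where $a_0$ is a small constant. Let $\bar v$ denote $v$ averaged over the nodes of each cell.

**Lemma 1.** *Let $a_0$, and then $\delta$, be small enough, and let the graph be $\delta$-regular on the region concerned. For equal or adjacent cells $Q,Q'$ and a cube $B$ of side $t\ge1$,*
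$$\sum_{i\in Q,\,j\in Q'}(v_i-v_j)^2\le C\mathcal E_{Q^+}(v),\qquad\min_{x\in\mathbb R}\|v-x\|_B^2\le\frac{Ct^2}{\nu}\mathcal E_{B^+}(v).\tag{3}$$
*On a torus, for $q\in\{2,\infty\}$,*
$$\|A^2v\|_q\le\tfrac14\Delta^2\|v\|_q+C\Delta^2\|\bar v\|_q.\tag{4}$$

*Proof.* The function $\kappa*\kappa$ is continuous and positive at zero. So any two nodes of $Q\cup Q'$ have at least $c\nu$ common neighbours $k$. Summing $(v_i-v_j)^2\le2(v_i-v_k)^2+2(v_k-v_j)^2$ over these triples gives the first inequality. It controls the variance within cells and the differences between adjacent cell averages. The lattice Poincaré inequality then gives the second.

For (4), let $T_{ij}=\nu(\kappa*\kappa)(Z_i-z)$, where $z$ is the centre of the cell containing $j$. Then $Tv=T\bar v$, and the row and column sums of $T$ are $O(\Delta^2)$. By uniform continuity, those of $|A^2-T|$ are at most $\Delta^2/4$. ∎

**Lemma 2.** *Let $U$ be an open cube. Consider a sequence of graphs that are $\delta$-regular on $tU$, with $t\to\infty$, $\delta\to0$ and $h\to1$ uniformly. Suppose that $\|v\|_{tU}^2+t^2\Delta^{-1}\mathcal E_{tU}(v)=O(n_t)$. Then along a subsequence, on compact subsets of $U$, we have $\|v-\bar v\|^2=o(n_t)$, and the step function $\bar v(t\,\cdot)$ converges in $L^2$ to some $v_\infty$. For $\varphi\in C_c^\infty(U)$,*
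$$\frac{t^2}{\Delta n_t}\,\mathcal E^h\big(v,\varphi(\cdot/t)\big)\to-\sigma\int v_\infty\nabla^2\varphi.\tag{5}$$

*Proof.* By (3), summing over pairs at distance at most 2 in a compact subset,
$$\sum_{i,j}(v_j-\bar v_i)^2=O(\nu n_t/t^2).\tag{6}$$
The first claims follow from this and the discrete Rellich theorem.

By Cauchy–Schwarz, we may replace $h$ by 1 in (5). Split the cells into subcells $q$ of fixed side $b$, with centres $z_q$. Replacing $\varphi(Z_i/t)$ by $\varphi_q=\varphi(z_q/t)$ for $i\in q$ changes the left side by $O(b)$.

Next replace $A_{ij}$ by $\kappa_{qq'}=\kappa(z_q-z_{q'})$ for $i\in q$, $j\in q'$. To bound the error, write $v_i-v_j=(v_i-\bar v_i)-(v_j-\bar v_i)$, noting that $\bar v_i$ is constant on $q$. Sum the first part over $j$ and the second over $i$. By regularity, the row and column averages of $A$ on $q\times q'$ differ from $\kappa_{qq'}$ by at most $\omega_{qq'}+o(1)$, where $\omega_{qq'}$ is the oscillation of $\kappa$ on $q-q'$. By (6) and Cauchy–Schwarz, the error is at most $C(b^d\sum_{q'}\omega_{qq'}^2)^{1/2}+o(1)$. The first term vanishes as $b\to0$, because $\kappa$ is Riemann integrable.

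Replacing $\#q$ by $\nu b^d$ costs a further $o(1)$. With $v_q$ the average of $v$ on $q$, we are left with
$$\frac{t^2\nu^2b^{2d}}{\Delta n_t}\sum_qv_q\sum_{q'}\kappa_{qq'}(\varphi_q-\varphi_{q'}).$$
Taylor-expand $\varphi$. The linear term cancels by symmetry. Passing to the limit along the sequence, and then letting $b\to0$, gives (5). ∎

**Lemma 3.** *There is $\eta_0>0$ with the following property. Let a graph on a torus of side $s$ be $\eta_0$-regular, let $\|h-1\|_\infty\le\eta_0$, and let $\pi_Q$ be the probability vector proportional to $h1_Q$. For cells $Q,Q'$ at distance at most $\rho$, where $\rho\ge1$, the mean-zero solution of $L_h\Gamma=\pi_Q-\pi_{Q'}$ satisfies*
$$\|\Gamma\|\le C(\rho/s)^{1/2}\gamma_s/\nu.$$

*Proof.* Let $L_hv=b$. For concentric cubes $B_t$ of side $t$, put $\mathrm{ex}(t)=n_t^{-1/2}\min_x\|v-x\|_{B_t}$. We claim that, for a small fixed $\alpha$, a small enough $\eta_0$ and all large enough $t\le s/2$,
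$$\mathrm{ex}(\alpha t)\le\alpha^{3/4}\mathrm{ex}(t)+C\gamma_t\|b\|/\nu.\tag{7}$$

Otherwise there are counterexamples with $\eta_0\to0$, $t\to\infty$ and $C\to\infty$. Normalise them to have mean zero on $B_t$ and $\mathrm{ex}(t)=1$. Since $\mathrm{ex}(\alpha t)\le\alpha^{-d/2}$, we get $\|b\|=o(\nu t^{-2}\sqrt{n_t})$. Formula (1) for $L_h$ then bounds the energy on $B_{t/2}$ by $C\nu n_t/t^2$. By Lemma 2, a subsequence converges on the half cube to a harmonic function of $L^2$ norm at most one. Interior gradient estimates give $\lim\mathrm{ex}(\alpha t)\le C_d\alpha$, which is less than $\alpha^{3/4}$ for small $\alpha$. This contradiction proves (7).

On the whole torus, (3) gives $\min_x\|v-x\|\le Cs^2\|b\|/\nu$. Also $\gamma_t\le(t/s)^{1/2}\gamma_s$, because $d\le3$. Iterating (7) therefore yields
$$\mathrm{ex}(t)\le C(t/s)^{1/2}\gamma_s\|b\|/\nu,\qquad1\le t\le s/2.$$
Summing the differences between averages over dyadic scales gives $|\langle\pi_Q-\pi_{Q'},v\rangle|\le C(\rho/s)^{1/2}\gamma_s\|b\|/\nu$. The left side equals $|\langle\Gamma,b\rangle|$, and we take $b=\Gamma$. ∎

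## Appendix B. Proofs and supporting results for Section 4.4

### B.1 Proof of Proposition 1

We show that a nearly constant eigenvector is insensitive to resampling, and then deform the Laplacian continuously into the adjacency matrix. Constants may depend on $\eta$ and $p$. We may assume that $p\ge10$ and that $\gamma=\gamma_s$ is small, since otherwise $F=\emptyset$ will do.

**Step 1: a measure of flatness.** For $\theta\in[0,1]$, let $h>0$ be the mean-one leading eigenvector of $M=A-\theta\,\mathrm{diag}(D)$, with eigenvalue $\mu$. A $\delta$-regular graph is connected by (3), so this eigenvalue is simple.

Summing the eigenvalue equation gives $\mu=(1-\theta)\langle h,D\rangle/\langle h,1\rangle$. Hence $Ah=\Delta(1+O(\delta))h$ entrywise. Applying (4) to $h$ and to $h-1$,
$$\|h\|_\infty\le C\|\bar h\|_\infty,\qquad\|h-1\|_\infty\le C\|\bar h-1\|_\infty+C\delta\|h\|_\infty.\tag{8}$$

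Tile the torus with $2^J$ cells per side, and let $S_Q=\sum_{i\in Q}h_i$. For $0\le j<J$, let $E_j$ be the set of pairs $e=(Q,Q')$ in which $Q'$ is $Q$ shifted by $2^j$ cells in a positive coordinate direction. For $e\in E_j$ set
$$X_e=2^{(J-j)/2}\log(S_Q/S_{Q'}),\qquad\omega_e=2^{j-J}/|E_j|,\qquad\Psi^p=\sum_e\omega_e|X_e|^p.$$

By averaging over base cells, there is one for which every $e\in E_j$ on the sublattice of spacing $2^j$ through it has $|X_e|\le C2^{(J-j)(d+1)/p}\Psi$, for all $j$. Any cell is joined to this base cell by at most $d$ such pairs from each level. Since $(d+1)/p<1/2$,
$$\max_{Q,Q'}|\log(S_Q/S_{Q'})|\le C\Psi.\tag{9}$$
By (8) and (9), we can fix $\epsilon$ and $\delta\le\min(\eta,\eta_0)$ so that $\Psi\le2\epsilon$ implies $\|h-1\|_\infty\le\min(\eta,\eta_0)$.

**Step 2: resampling.** Condition on the number $N$ of nodes. By (2) and Markov's inequality, we may assume that $N\asymp n_s$ and that the conditional probability of irregularity is smaller than any power of $1/\nu$. The graph is a function of independent positions and independent uniform variables, one for each pair of nodes. Resample one variable, and mark the new quantities with primes.

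Suppose that both graphs are regular and $\Psi\le2\epsilon$. Rescale $h'$ to have maximum one, which does not affect $X'_e$. The two eigenvalue equations give
$$L_h(h'/h)=b-\langle b,1\rangle\frac{hh'}{\langle h,h'\rangle},\qquad b=h\,\{(M'-M)h'\}.\tag{10}$$
Here $|b_k|\le C\beta_k$, where $\beta_k=\sum_l|A'_{kl}-A_{kl}|$ and $\sum_k\beta_k\le C\nu$. Also
$$\langle\pi_Q,h'/h\rangle=S'_Q/S_Q+O(\iota_Q/\nu),$$
where $\iota_Q$ indicates that a node entered or left $Q$.

Pair (10) with the vector $\Gamma$ of Lemma 3. Since $\|\Gamma\|_\infty\le C\gamma/\nu$, the ratios $S'_Q/S_Q$ differ from one another by $O(\gamma)$. By (8), the largest is at least $c$. So all of them lie in $[c,C]$, and $\langle h,h'\rangle\ge cN$. Pairing again, for $e=(Q,Q')\in E_j$,
$$2^{(j-J)/2}|X'_e-X_e|\le C\sum_k\beta_k\Big(|\Gamma_k|+\frac{\|\Gamma\|}{\sqrt N}\Big)+\frac{C(\iota_Q+\iota_{Q'})}{\nu}.\tag{11}$$

Let $\sum\mathbb E'$ denote the sum over all variables of the expectation over resampling, restricted to regular outcomes. We claim that $\sum\mathbb E'\beta_k\le C\nu$. Moving node $k$ contributes $O(\nu)$. Moving node $i\ne k$ contributes at most $A_{ik}+Cs^{-d}$. Only $O(\nu)$ pair variables can affect node $k$. This proves the claim, and likewise $\sum\mathbb E'\iota_Q\le C\nu$.

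By Cauchy–Schwarz, $\sum\mathbb E'$ of the squared right side of (11) is at most $C\nu^2\|\Gamma\|^2+C/\nu$. Lemma 3 and the bound $s/\nu\le C\gamma^2$ now give
$$|X'_e-X_e|\le C\gamma,\qquad\sum\mathbb E'(X'_e-X_e)^2\le C\gamma^2.\tag{12}$$
It follows that $|\Psi'-\Psi|\le C\gamma<\epsilon$. Furthermore,
$$|\Psi'^p-\Psi^p|\le C\sum_e\omega_e(1+|X_e|)^{p-1}|X'_e-X_e|,$$
so Minkowski's inequality gives $\sum\mathbb E'(\Psi'^p-\Psi^p)^2\le C\gamma^2$.

**Step 3: concentration.** Let $\Theta$ and $\tilde\Theta$ be $[0,1]$-valued Lipschitz functions of $\Psi^p$. We take $\Theta=1$ for $\Psi\le\epsilon/4$ and $\Theta=0$ for $\Psi\ge\epsilon/2$. We take $\tilde\Theta=1$ for $\Psi\le\epsilon/2$ and $\tilde\Theta=0$ for $\Psi\ge\epsilon$. Set both to zero on irregular graphs.

Theorem 2 of Boucheron et al. (2005) implies that, for a function $\xi$ of independent variables and $p\ge2$,
$$\|\xi-\mathbb E\xi\|_{L^p}\le C_p\|V^{1/2}\|_{L^p},$$
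where $V$ is the sum over the variables of the conditional mean of $(\xi-\xi')^2$ under resampling. We apply this to $\Theta$ and to each $X_e\tilde\Theta$.

These functions, and the number of variables, are bounded by powers of $\nu$. Terms involving an irregular graph are therefore negligible. If both graphs are regular and $\Psi>2\epsilon$, then Step 2 with the graphs exchanged shows that $\Psi'>\epsilon$, so the increments vanish. If $\Psi\le2\epsilon$, Step 2 bounds the remaining part of $V^{1/2}$ by $C\gamma$ for $\Theta$, and by $C\gamma(1+|X_e|)$ for $X_e\tilde\Theta$.

The translates of $X_e$ sum to zero, and $\tilde\Theta$ is invariant under shifts by whole cells. Hence $\mathbb E[X_e\tilde\Theta]=0$. Summing $p$-th moments with weights $\omega_e$, we obtain, uniformly in $\theta$,
$$\mathbb E(\Psi\tilde\Theta)^p\le C\gamma^p,\qquad\mathbb E|\Theta-\mathbb E\Theta|^p\le C\gamma^p.\tag{13}$$

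**Step 4: continuity in $\theta$.** By (13),
$$\mathbb E\Theta\,(1-\mathbb E\Theta)=\mathbb E[\Theta(1-\Theta)]+\mathrm{Var}\,\Theta\le C\gamma^2.$$
So $\mathbb E\Theta\ne1/2$ for every $\theta$. At $\theta=1$ we have $h=1$ and $S_Q=\#Q$. Binomial moment bounds then give $\mathbb E[\Psi^p;\text{regular}]\le C(s/\nu)^{p/2}\le C\gamma^p$, and so $\mathbb E\Theta>1/2$. By dominated convergence, $\mathbb E\Theta$ is continuous in $\theta$. It therefore exceeds $1/2$ at $\theta=0$.

Take $\theta=0$ and $F=\{\Theta>0\}$, with $N$ as in Step 2. By (13), $\mathbb P(F^c)\le C\gamma^p$ and $\mathbb E[\Psi^2;F]\le C\gamma^2$. Finally,
$$h-1=\mu^{-2}A^2(h-1)+(I+A/\mu)(D/\mu-1),$$
and $\mu$ is the $h$-weighted mean degree. So on $F$, (4) gives
$$\|h-1\|\le C\|\bar h-1\|+C\|D-\Delta\|/\Delta.$$
By (9), $|\bar h-1|\le C\Psi+C|\#Q-2^{-Jd}N|/\nu$ on each cell $Q$. Degrees and cell counts have variance $O(\nu)$, and $1/\nu\le C\gamma^2$. The mean-square bound follows. ∎

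### B.2 Flat cubes

A cube $B\subset\mathbb R^d$ of side $t\ge100$ is **$\eta$-flat** if the graph is $\eta$-regular on $9B$, and there are $h,\mu$ with $\|h-1\|_\infty\le\eta$ and $Ah=\mu h$ on $9B$. Among such pairs, choose $(h_B,\mu_B)$ to minimise $\epsilon_B=\|h-1\|_{9B}/\sqrt{n_t}$. We make the choice by a measurable, translation-covariant rule that depends only on the graph in $(9B)^+$.

That part of the graph can be coupled with part of a torus of side $10t$. Proposition 1 therefore gives
$$\mathbb P(B\text{ not }\eta\text{-flat})\le C_\eta\gamma_t^{40},\qquad\mathbb E[\epsilon_B^2;\ \eta\text{-flat}]\le C_\eta\gamma_t^2.\tag{14}$$

On $9B$ we have $h\,\{(\mu-A)(hv)\}=L_hv$. So for $v$ supported in $9B$,
$$\langle hv,(\mu-A)hv\rangle=\mathcal E^h(v).\tag{15}$$
Let $B'\subset9B$ be a cube of side $t'\ge100$. Positivity of (15), and the choice of a tent function for $v$, give
$$\mu_B-C\Delta/t'^2\le\lambda(B')\le\mu_B.\tag{16}$$

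For a function $\chi$, define the Wronskian
$$\mathcal W_\chi(y,z)=\langle\chi y,H_az\rangle-\langle\chi z,H_ay\rangle=-\frac{t^2}{2\Delta}\sum_{i,j}A_{ij}(\chi_i-\chi_j)(y_iz_j-y_jz_i).\tag{17}$$
It does not depend on $a$. On a flat cube, put $[y]_U=\|y\|_U+(\|y\|_U\|H_\mu y\|_U)^{1/2}$. The constants in the next two lemmas are uniform over small $\eta$.

**Lemma 4.** *Let $B$ be $\eta$-flat, let $U_0\subset8B$, and let $U$ contain the $t/10$-neighbourhood of $U_0$. Then*
$$\frac t\Delta\sum_{i\in U_0}\sum_jA_{ij}|y_iz_j-y_jz_i|\le C[y]_U[z]_U.$$
*In particular, $|\mathcal W_\chi(y,z)|\le C[y]_U[z]_U$ if $\chi$ is $O(1/t)$-Lipschitz and varies only across edges within $U_0$.*

*Proof.* Take an $O(1/t)$-Lipschitz cutoff $\zeta$ that equals one within distance 1 of $U_0$ and vanishes beyond distance $t/20$. By (15) and (1), $\mathcal E^h(\zeta y/h)\le C\Delta t^{-2}[y]_U^2$, and similarly for $z$. With $\tilde y=y/h$ and $\tilde z=z/h$,
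$$y_iz_j-y_jz_i=h_ih_j\{\tilde y_i(\tilde z_j-\tilde z_i)-\tilde z_i(\tilde y_j-\tilde y_i)\}.$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 5.** *Let $B$ be $\eta$-flat, and let $B_1\subset8B$ be a cube of side $t$. Suppose that $\mathrm{def}_{B_1}(f,a)$ and $\mathrm{def}_{B_1}(f',a')$ are at most $e$, where $e\le c\sqrt{n_t}$ for a small enough $c$. Then*
$$|a-\mu_B|\le\frac{C\Delta}{t^2},\qquad|a-a'|\le\frac{C\Delta}{t^2}\frac e{\sqrt{n_t}}.$$

*Proof.* Take a cutoff $\chi$ equal to one on $\frac14B_1$ and zero off $\frac12B_1$. Then $\langle\chi h,f\rangle$ and $\langle\chi f,f'\rangle$ are at least $cn_t$.

Put $x=t^2(\mu-a)/\Delta$. We have $\mathcal W_\chi(h,f)=x\langle\chi h,f\rangle+O(n_t)$, and Lemma 4 bounds this by $Cn_t(1+|x|)^{1/2}$. Hence $|x|\le C$.

Put $x'=t^2(a-a')/\Delta$. Then
$$\mathcal W_\chi(f,f'-f)=\mathcal W_\chi(f,f')=x'\langle\chi f,f'\rangle+O(e\sqrt{n_t}),$$
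$$[f'-f]_{B_1}\le Ce+C\big(e|x'|\sqrt{n_t}\big)^{1/2}.$$
Lemma 4 gives $|x'|\sqrt{n_t}\le Ce+C(e|x'|\sqrt{n_t})^{1/2}$. Hence $|x'|\sqrt{n_t}\le Ce$. ∎

We now fix $\eta$ so small that $(h_B,\mu_B)$ always meets the defect condition of Lemma 5. From here on, **flat** means $\eta$-flat.

### B.3 Proof of Proposition 2

Call a graph *rough* if it has the stated property. Form $G^+$ from the graph $G$ by adding independent nodes in $B$, with intensity $\nu/(10\sqrt{n_t})$ and the usual random edges.

Multiplying a Poisson intensity on $B$ by $1+\vartheta$ gives a likelihood ratio with second moment $e^{\vartheta^2n_t}$. So the laws of $G$ and $G^+$ are within $1/10$ in total variation. It therefore suffices to show that the probability that neither is rough is $O(\gamma_t)$.

Suppose that neither is rough and that $B$ is flat in $G$. Choose pairs $(f,a)$ and $(f^+,a^+)$ of defect less than $e=c_1t^2$, each as a measurable function of its own graph.

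The two graphs have the same edges at all nodes outside $2B$. Lemma 5, applied there, gives $|a-\mu_B|\le C\Delta/t^2$ and $t^2|a-a^+|/\Delta\le Ce/\sqrt{n_t}$. Consequently, on $9B\setminus2B$, we have $[f]\le C\sqrt{n_t}$ and $[f^+-f]\le Ce$.

Take $\chi$ equal to one on $4B$ and zero off $6B$. Restrict $f^+$ to the old nodes. Lemma 4, applied in $G$, gives
$$|\mathcal W_\chi(f,f^+)|=|\mathcal W_\chi(f,f^+-f)|\le Ce\sqrt{n_t}.$$
On the other hand, inserting the two defect bounds into the first expression in (17) gives
$$\mathcal W_\chi(f,f^+)=t^2\sum_{k\text{ new}}f_k^+F_k+O(e\sqrt{n_t}),\qquad F_k=\frac1\Delta\sum_{i\text{ old}}A^+_{ik}f_i.$$
Therefore, with $C$ independent of $c_1$,
$$\sum_{k\text{ new}}f_k^+F_k\le Cc_1\sqrt{n_t}.\tag{18}$$

We show that (18) is unlikely. Given $G^+$, each node of $B$ is new with probability at most $n_t^{-1/2}$. So, on the event considered, $\sum_k(f_k^+-1)^2$ has expectation at most $e^2/\sqrt{n_t}\le C\gamma_t^2\sqrt{n_t}$.

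Let $D_k$ be the number of old neighbours of the new node $k$. By regularity,
$$(F_k-1)^2\le2(D_k/\Delta-1)^2+\frac C\Delta\sum_{i\text{ old}}A^+_{ik}(f_i-1)^2.$$
Here $D_k$ is Poisson with mean $\Delta$. Given $G$, each old node has at most $\Delta/\sqrt{n_t}$ new neighbours on average. So $\sum_k(F_k-1)^2$ also has expectation at most $C\gamma_t^2\sqrt{n_t}$ on this event.

Outside an event of probability $O(\gamma_t)$, both sums of squares are at most $\gamma_t\sqrt{n_t}$, and the number of new nodes lies between $0.09\sqrt{n_t}$ and $0.11\sqrt{n_t}$. The left side of (18) is then at least $0.05\sqrt{n_t}$. This contradicts (18) when $c_1$ is small. ∎

## Appendix C. Proofs and supporting results for Sections 4.1 and 4.2

Throughout this appendix, $t_0\le t\le\ell$ and $\gamma_t\le\gamma_0$, for a large constant $t_0$ and a small constant $\gamma_0$. For the grid of cubes $B$ of side $t$, fix $O(1/t)$-Lipschitz functions $\chi_B$, supported in $2B$, with $\sum_B\chi_B^2=1$.

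**Lemma 6.** *There are deterministic numbers $\bar\mu_t$ and a constant $C_1$ with the following properties. Put $x_B=t^2(\bar\mu_t-\mu_B)/\Delta$. Call $B$* **good** *if it is flat and $|x_B|\le C_1$, and* **bad** *otherwise. Then*
$$\mathbb P(B\text{ bad})\le C\gamma_t^{40},\qquad\mathbb E[x_B^2+\epsilon_B^2;\text{good}]\le C\gamma_t^2.$$
*Moreover, $\bar\mu_{t'}\le\bar\mu_t+C\Delta/t'^2$ for $t_0\le t'\le t$. The constants do not depend on $t_0$.*

*Proof.* Take a row of adjacent cubes $B_0,\dots,B_{10}$, and set $\mu_B=0$ on cubes that are not flat. If all eleven are flat, Lemma 5 gives
$$t^2|\mu_{B_0}-\mu_{B_{10}}|/\Delta\le C\sum_k\epsilon_{B_k}\le C_1.$$
By (14), both bounds hold for $B_0$ with the random centre $\mu_{B_{10}}$. This centre is independent of the graph near $9B_0$. By Fubini's theorem and Markov's inequality, both bounds hold for some fixed value of it.

For the last claim, concentric cubes of sides $t'$ and $t$ are both good with positive probability. On that event, apply (16) to each. ∎

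Write $H=t^2(\bar\mu_t-A)/\Delta$, and let $H_\Omega$ be its principal submatrix on $\Omega$. The leading adjacency eigenvectors are the lowest eigenvectors of $H_\Omega$.

**Lemma 7.** *With probability at least $1-C\gamma_t^2$, the matrix $H_\Omega$ has at most $C(\ell/t)^d$ eigenvalues in $(-\infty,1]$.*

*Proof.* Let $k(B)$ be the least $k\ge0$ such that $2^{-k}t\ge t_0$ and all grid cubes of side $2^{-k}t$ meeting $3B$ are good. Set $k(B)=\infty$ if there is none. Since $\gamma_{2^{-k}t}\le2^{-k/2}\gamma_t$,
$$\mathbb P(k(B)>k)\le C\gamma_t^{40}2^{-17k}\qquad\text{when }2^{-k}t\ge t_0.\tag{19}$$
Similarly, $\mathbb P(k(B)=\infty)\le Ct^d\Delta^{-20}$.

Suppose that $y$ vanishes on $2B$ whenever $k(B)=\infty$. Degrees on its support are then at most $2\Delta$. Apply (1) with the functions $\chi_B$. Within each $B$, apply it again with the functions $\chi_{B'}$ at scale $t'=2^{-k(B)}t$. Using (15) and Lemma 6,
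$$\langle y,Hy\rangle\ge\sum_{B:\,k(B)<\infty}\Big\{\frac{t^2}\Delta\sum_{B'}\mathcal E^{h_{B'}}\Big(\frac{\chi_{B'}\chi_By}{h_{B'}}\Big)-C4^{k(B)}\|\chi_By\|^2\Big\}.\tag{20}$$

Require each $\chi_{B'}\chi_By/h_{B'}$ to have mean zero on every cube of a subdivision of $2B'$ with side $\alpha t'$. By (3), the energy terms for $B$ then total at least $c\alpha^{-2}4^{k(B)}\|\chi_By\|^2$. Fix $\alpha$ small, and then $t_0\ge1/\alpha$. We obtain $\langle y,Hy\rangle\ge2\|y\|^2$.

By the min–max principle, the number of eigenvalues in $(-\infty,1]$ is at most the number of linear constraints imposed on $y$. The cube $B$ contributes at most $C2^{dk(B)}$ constraints, or $\#(2B)$ if $k(B)=\infty$. By (19), Cauchy–Schwarz and $t\le\Delta$, its expected contribution on the event $\{k(B)>0\}$ is $O(\gamma_t^2)$. Markov's inequality completes the proof. ∎

**Lemma 8.** *With $\psi(x)=\min(1,|x|)$,*
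$$\mathbb E\sup_{g\in\mathcal G}\|\psi(H_\Omega)g\|^2\le Cm\,(\gamma_t^2+t^2/\ell^2).$$

*Proof.* Let $g_B$ be the value of $g$ at the centre of $B$ if $9B\subset\Omega$, and zero otherwise. Then $|g-g_B|\le Ct/\ell$ on $3B$. Define
$$f=\sum_{B\text{ good}}\chi_B^2\,g_Bh_B.$$
Put $e_B=\epsilon_B+|x_B|+t/\ell$ for good cubes, and $e_B^2=1+\#(3B)/n_t$ for bad ones. Let $\mathcal R^2=n_t\sum e_B^2$, summed over cubes with $3B$ meeting $\Omega$. This quantity does not depend on $g$. We have $\|g-f\|\le C\mathcal R$, and Lemma 6 gives $\mathbb E\mathcal R^2\le Cm(\gamma_t^2+t^2/\ell^2)$.

Since $Hh_B=x_Bh_B$ on $9B$, every $y$ supported in $\Omega$ satisfies
$$\langle f,Hy\rangle=\sum_{B\text{ good}}\big\{g_Bx_B\langle\chi_B^2h_B,y\rangle+\mathcal W_{\chi_B^2}(g_Bh_B,y)\big\}.$$
The first terms total at most $C\mathcal R\|y\|$. Expand the Wronskians by (17), and group the pairs $(i,j)$ by the cube $B'$ containing $i$. Only cubes $B$ equal or adjacent to $B'$ contribute to a group. The group vanishes unless some such $B$ has $g_B\neq0$, in which case $2B'\subset\Omega$.

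Suppose that all these cubes are good. Since $\sum_B\chi_B^2=1$, we may replace each $g_Bh_B$ by $z=g_Bh_B-g_{B'}h_{B'}$, which satisfies $[z]_{2B'}\le C\sqrt{n_t}(e_B+e_{B'})$. If instead one of the cubes is bad, we use $[g_Bh_B]_{2B'}\le C\sqrt{n_t}$ for the good ones.

In either case, Lemma 4 bounds the group by
$$C\sqrt{n_t}\Big(\sum_{B\subset3B'}e_B\Big)\big(\|y\|_{2B'}+\|Hy\|_{2B'}\big).$$
Summing over $B'$ gives $|\langle f,H_\Omega y\rangle|\le C\mathcal R(\|y\|+\|H_\Omega y\|)$.

Take $y=\psi(H_\Omega)^2H_\Omega^{-1}f$, defined to be zero on the kernel. The left side equals $\|\psi(H_\Omega)f\|^2$, and both norms on the right are at most $\|\psi(H_\Omega)f\|$. So $\|\psi(H_\Omega)f\|\le C\mathcal R$, and the same bound follows for $g$. ∎

For $R\ge1$, let $\zeta_R$ be a $1/(Rt)$-Lipschitz cutoff that vanishes within distance $3t$ of the bad cubes and equals one beyond distance $(R+3)t$.

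**Lemma 9.** *There is a constant $K\ge1$ such that:*

*(a) every good cube satisfies $\lambda(B)\ge\bar\mu_t-K\Delta/t^2$;*

*(b) every $y$ in the range of $\Pi=1\{H_\Omega<-K\}$ satisfies $\|\zeta_Ry\|\le C\|y\|/R$.*

*Proof.* Part (a) follows from (16). For (b), let $y$ be a unit vector in the range of $\Pi$ that maximises $b=\|\zeta_Ry\|$. Then $\Pi\zeta_R^2y=b^2y$, so
$$\langle\zeta_R^2y,H_\Omega y\rangle=b^2\langle y,H_\Omega y\rangle\le-Kb^2.$$
By (1), $\langle\zeta_Ry,H\zeta_Ry\rangle\le-Kb^2+C/R^2$. Only good cubes have $\chi_B\zeta_R\ne0$, so (1) and (15) also give $\langle\zeta_Ry,H\zeta_Ry\rangle\ge-C'b^2$. Take $K\ge C'+1$. ∎

### C.1 Proof of Theorem 1

Put $s_r=\ell r^{-1/d}$, so that $\gamma_{s_r}^2\asymp(r_*/r)^{(4-d)/d}$. Taking $c_0$ small and $\Delta_0$ large ensures that all the scales used below are at least $t_0$.

**Upper bound.** Since $|g|\le1/2$, we may assume that $r$ is large and $\gamma_{s_r}$ is small. Take $t=Cs_r$, with $C$ so large that the bound in Lemma 7 is at most $r$.

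On the event of that lemma, the span of $\hat X$ contains every eigenvector of $H_\Omega$ with eigenvalue at most one. (The corresponding adjacency eigenvalues are positive, since $\bar\mu_t\ge\Delta/2$.) The regression residual then has norm at most $\|\psi(H_\Omega)g\|$, and Lemma 8 gives the stated bound. Off that event the error is at most $\#\Omega/m$, which contributes $O(\gamma_t^2+1/m)=O(\gamma_t^2)$.

**Lower bound, first term.** Split $\Omega$ into $\lceil(4r)^{1/d}\rceil^d$ equal cubes. Let $g_j$ be $1/\ell$ times the distance to the complement of the $j$-th cube. With probability at least $1/2$, some $2r$ of these orthogonal vectors have $\|g_j\|^2\ge cmr^{-1-2/d}$.

Let $P$ be the projection onto the span of $\hat X$. Over these $2r$ indices, $\sum_j\|Pg_j\|^2/\|g_j\|^2\le r$. Hence $\sum_j\|(I-P)g_j\|^2\ge cmr^{-2/d}$. This sum is the mean squared residual of $\sum_j\pm g_j\in\mathcal G$ under independent random signs. So $\mathrm{Err}(r)\ge cr^{-2/d}$.

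**Lower bound, second term.** Let $s$ be the largest length with $s\le c_2s_r$ and $\gamma_s\le\bar\gamma$, for small constants $c_2$ and $\bar\gamma$. It suffices to prove that $\mathrm{Err}(r)\ge c\gamma_s^2$. By the bound on the first term, we may assume that $s/\ell\le\gamma_s$.

Use $H_\Omega$ and $\zeta_R$ at scale $s$. Take $g=\min\{1/4,\mathrm{dist}(\cdot,\partial\Omega)/\ell\}$, so that $4g=1$ on $\frac12\Omega$. Decompose $4g=y+f+z$ according to the spectral ranges $(-\infty,-K)$, $[-K,K]$ and $(K,\infty)$ of $H_\Omega$. Lemmas 8 and 9 give
$$\mathbb E\|H_\Omega f\|^2\le Cm\gamma_s^2,\qquad\mathbb E\|\zeta_Ry\|^2\le Cm\gamma_s^2/R^2.$$

Now consider the grid cubes $B$ of side $t=\alpha s$ with $9B\subset\frac12\Omega$. With probability at least $1/4-CR^d\bar\gamma^{40}\ge1/8$, such a cube satisfies the conclusion of Proposition 2 and has $\zeta_R=1$ on $9B$. In that case
$$c_1t^2\le\mathrm{def}_{9B}(f,\bar\mu_s)\le\|\zeta_Ry\|_{9B}+\|z\|_{9B}+\alpha^2\|H_\Omega f\|_{9B}.$$
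Square, sum over $B$ and take expectations. Since $(\ell/t)^dt^4\asymp m\alpha^{4-d}\gamma_s^2$,
$$\mathbb E\|z\|^2\ge m\gamma_s^2\big(c\alpha^{4-d}-C\alpha^4-CR^{-2}\big).$$
Choose $\alpha$ small, then $R$ large, and then $\bar\gamma$ small. This gives $\mathbb E\|z\|^2\ge cm\gamma_s^2$.

For small $c_2$, the window $\Omega$ contains $2r$ mutually non-adjacent grid cubes of side $s$. Outside an event of probability $C\gamma_s^{40}$, at least $r$ of them are good. By Lemma 9(a) and the min–max principle, the lowest $r$ eigenvalues of $H_\Omega$ are then at most $K$. The residual of $4g$ therefore has norm at least $\|z\|$. The exceptional event contributes at most $Cm\gamma_s^{20}$ to $\mathbb E\|z\|^2$, which is negligible for small $\bar\gamma$. ∎

### C.2 Proof of Theorem 2

Take $R=C/\varepsilon$. Choose $t$ with $\gamma_t=b$, where $b>0$ is small and depends only on $\varepsilon$. Then $t$ is large when $\Delta$ is large, and $(\ell/t)^d$ is a constant multiple of $r_*$, the constant depending on $b$.

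Let $S$ be the set of nodes of $\Omega$ at which $\zeta_R<1$. By Lemma 6 and Cauchy–Schwarz, $\mathbb E|S|\le CmR^db^{20}$. For small $b$, it follows that $|S|\le\varepsilon m$ with probability at least $1-\varepsilon/2$. By Lemma 9(b), it remains to show that $H_\Omega$ has at least $r$ eigenvalues below $-K$.

Add independent nodes to a grid cube $B$ with intensity $K'\nu/t^2$, where $K'$ is a large constant. With probability at least $1/2$, the cube was good before the addition, and we can select $\lceil cK'n_t/t^2\rceil$ new nodes in $\frac14B$ that each have at least $0.9\Delta$ old neighbours.

Let $\chi$ be a cutoff supported in $B$ and equal to one on $\frac12B$. Define $y=\chi h_B$ on the old nodes, $y=1$ on the selected nodes, and $y=0$ on the other new nodes. Each selected node contributes at most $\mu_B-1.8(1-\eta)\Delta\le-\Delta/2$ to $\langle y,(\mu_B-A^+)y\rangle$. By (15),
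$$\langle y,(\mu_B-A^+)y\rangle\le(C-cK')\Delta n_t/t^2,\qquad\|y\|^2\le Cn_t.$$
For large $K'$, the augmented graph therefore satisfies $\lambda(B)>\bar\mu_t+K\Delta/t^2$.

The likelihood ratio of the augmented graph has second moment $\exp(K'^2n_t/t^4)\le\exp(CK'^2/b^2)$. By Cauchy–Schwarz, the same event has probability at least $\frac14\exp(-CK'^2/b^2)$ in the original model.

The window contains $c(\ell/t)^d$ mutually non-adjacent cubes, and for these the events are independent. If $c_\varepsilon$ is small, at least $r$ of them occur with probability at least $1-\varepsilon/2$. No edges join these cubes, so the min–max principle gives the required eigenvalues. ∎

## Appendix D. Proofs for Section 4.3

Take $z^\star=0$ and $t=\ell$. The condition in Theorem 3 is equivalent to $\gamma_\ell\to0$. By A3, all nodes of $\mathcal Z$ have degree at most $2\Delta$ with probability tending to one, and we assume this throughout.

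**Sufficiency.** Put $T_B=\min(4^{k(B)},\ell^2)$. Repeat the derivation of (20), discard the energy terms, and use the degree bound on cubes with $k(B)=\infty$. For $y$ supported in $\mathcal Z$, this gives
$$\langle y,Hy\rangle\ge-C\sum_BT_B\|\chi_By\|^2.$$
By (19), $\mathbb P(T_B>x)\le C\gamma_\ell^{40}x^{-8}$ for $x\ge1$. A union bound shows that, with probability tending to one, $T_B\le1+\mathrm{dist}(0,B)/\ell$ for all $B$. Then, as quadratic forms,
$$H\ge-C\,\mathrm{diag}(1+\|Y_i\|).\tag{21}$$

By (14), we can let $M\to\infty$ and $\eta'\to0$ so slowly that the central cube of side $M\ell$ is $\eta'$-flat with probability tending to one, and its ninefold dilate lies in $\mathcal Z$. Let $(h,\mu)$ be the associated pair, so that $\mu/\Delta\to1$. The central cube of side $\ell$ is good with probability tending to one, and then (16) gives $|\mu-\bar\mu_\ell|\le C\Delta/\ell^2$. So (21) also holds for $H_\mu$. The rest of the argument is deterministic, along any sequence of graphs in these events.

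Define
$$f_k=\sqrt{n_\ell}\,W^{1/2}u_k,\qquad E_k=\frac{\ell^2(\mu-\lambda_k)}\Delta,\qquad V=\frac{\ell^2\mu}\Delta(W^{-1}-I).$$
On $\mathcal Z$, the eigenvalue equation becomes
$$(H_\mu+V)f_k=E_kW^{-1}f_k.\tag{22}$$
We have $V_{ii}\ge c\|Y_i\|^2$, and $V_{ii}=\sigma\|Y_i\|^2+o(1)$ uniformly for bounded $Y_i$.

Let $E_k^\infty$ be the eigenvalues of $\sigma(-\nabla^2+\|y\|^2)$ on $L^2(\mathbb R^d)$. Use the test vectors $h\varphi(\cdot/\ell)$, with $\varphi\in C_c^\infty$, in the min–max principle for (22). By (15) and Lemma 2, $\limsup E_k\le E_k^\infty$.

By (21), $H_\mu+V/2\ge-C$. So $E_k$ is bounded and $\langle f_k,Vf_k\rangle=O(n_\ell)$. Since $w_iV_{ii}\ge c\min(\|Y_i\|^2,\ell^2)$, the squared mass of $u_k$ on $\{\|Y_i\|>R\}$ is eventually $O(R^{-2})$, for each fixed $R$.

For bounded $Y_i$, the vector $v=f_k/h$ solves $\ell^2\Delta^{-1}L_hv=h^2(E_kW^{-1}-V)v$. Formula (1) bounds its local energy, so Lemma 2 applies. Along a subsequence, $E_k$ converges to some $E$, and $f_k$ converges to an $L^2$ distributional solution of $\sigma(-\nabla^2+\|y\|^2)v=Ev$. This operator is essentially self-adjoint on $C_c^\infty$, so the limit is an eigenfunction.

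No mass escapes, so the limits for different $k$ are orthonormal. Together with the upper bound on $E_k$, this forces $E_k\to E_k^\infty$. The lowest eigenvalue is $\sigma d$, with eigenfunction $\varphi_0$. The next is $\sigma(d+2)$, with orthonormal eigenfunctions $\sqrt2\,y_j\varphi_0$ for $1\le j\le d$. It is followed by $\sigma(d+4)$. Both conclusions of the theorem follow.

**Necessity.** Suppose that the convergence holds but that $\gamma_\ell\ge b_0>0$ along a subsequence. Choose $t$ with $\gamma_t=b$, for a small constant $b<b_0$. Then $t\to\infty$ and $(t/\ell)^2=(b/\gamma_\ell)^{4/(4-d)}$.

For a cube $B$ of side $t$ whose centre $x$ satisfies $\|x\|\le\ell$, put $f=\pm f_1/\varphi_0(x/\ell)$, with the sign given by the theorem. We have $(\lambda_1-A)f=\lambda_1(I-W^{-1})f$. So, at scale $t$, $|H_{\lambda_1}f|\le C(t/\ell)^2|f|$ on $9B$. Passing to a further subsequence, there are two cases.

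*Case 1: $\gamma_\ell$ is bounded.* Then $t\asymp\ell$, with constants depending on $b$ and the subsequence. Take $x=0$. Since $\nabla\varphi_0(0)=0$, the assumed convergence gives
$$\mathrm{def}_{9B}(f,\lambda_1)/\sqrt{n_t}\le C(b/b_0)^{4/(4-d)}+o_P(1).$$

*Case 2: $\gamma_\ell\to\infty$.* Then $t/\ell\to0$. Choose $B$ uniformly among the grid cubes with $\|x\|\le\ell$, independently of the graph. The assumed convergence and Markov's inequality give $\mathrm{def}_{9B}(f,\lambda_1)/\sqrt{n_t}=o_P(1)$.

In both cases, Proposition 2 says that this ratio is at least $cb$ with probability at least $1/4$. Since $4/(4-d)>1$, this is a contradiction for small $b$. ∎
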